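# Permanent Pruning of Normalized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional pruning is computed by gRDA, an optimizer that soft-thresholds the accumulated gradients at a level growing like $n^\mu$. A weight that it sets to zero can come back. We ask which weights stay pruned forever when the network is normalized and the learning rate is fixed. The critical exponent is $\mu=1/4$, rather than the $1/2$ suggested by the diffusion approximation. Below $1/4$, permanent pruning at a regular minimizer requires two exact cancellations for each pruned weight. Above $1/4$, the weight norm adjusts itself until the drift caused by gradient noise keeps pace with the threshold. Permanence is then governed by an explicit score that contains none of the hyperparameters. Scores of magnitude at most one are almost surely necessary. At a stable minimizer, magnitudes below one make the mask locally attracting. Under label noise, the criterion is local optimality of the squared $\ell_1$ norm times the Hessian trace over the surviving weights. The results hold for the discrete algorithm, over an infinite horizon, on smooth networks of any depth.

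## 1 Introduction

Most weights of a trained deep network can be removed with little loss of accuracy, which makes the network cheaper to store and to run. The usual recipe is to train, mask the small weights, and retrain. Chao, Wang, Xing and Cheng [4] proposed *directional pruning* to avoid the last stage. A minimizer $w$ is moved along $-\Pi_0\operatorname{sign}(w)$, where $\Pi_0$ projects onto the space $\mathcal P_0$ of flat directions of the loss. They compute this with generalized regularized dual averaging (gRDA) [3], whose threshold after $n$ steps with learning rate $\gamma$ is $c\gamma^{1/2}(n\gamma)^\mu$. Their analysis lets $\gamma\to0$ with $n\gamma$ fixed, and takes $\mu>1/2$ so that the threshold outgrows a random walk.

Two features of their experiments lie outside this analysis. First, the threshold vanishes in that limit, whereas it reaches about $0.73$ in their ImageNet run with 92% sparsity. They also observe that some pruned weights return [4, Figure 3]. Second, their residual networks use batch normalization, so rescaling a filter does not change the loss. For a scale-invariant loss, every minimizer $w$ belongs to its own $\mathcal P_0$. Hence $w^\top\Pi_0\operatorname{sign}(w)=\|w\|_1>0$, and directional pruning has no resting point: it keeps shrinking the weights.

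### 1.1 Permanent pruning

We ask whether gRDA can nevertheless finish pruning a normalized network, and at which sparse networks it can finish. Write $w_n$ for its iterates and $\|\cdot\|$ for the Euclidean norm.

**Definition 1.1 (Permanent pruning).** A run *settles at* the unit vector $\theta$ if $w_n/\|w_n\|\to\theta$ and $\operatorname{sign}(w_n)=\operatorname{sign}(\theta)$ for all large $n$.

A heuristic calculation suggests the answer. The gradient of a scale-invariant loss is orthogonal to $w$ and has size $1/\|w\|$. If the threshold rises by $\Delta g_n$ at step $n$, then

$$\|w_{n+1}\|^2-\|w_n\|^2\approx\frac{\gamma^2\chi}{\|w_n\|^2}-2\Delta g_n\|w_n\|_1,$$

where $\chi$ measures the gradient noise. The two terms balance when $\gamma^2/\|w_n\|^3\asymp\Delta g_n$, that is, when $\|w_n\|\asymp n^{(1-\mu)/3}$. The noise accumulated by a pruned coordinate then has size $n^{1/2}/\|w_n\|\asymp n^{(1+2\mu)/6}$. This is $o(n^\mu)$ exactly when $\mu>1/4$.

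Noise also produces a drift, through the third derivatives of the loss. Its size per step is $\gamma^2/\|w_n\|^3$, the same quantity that has just been matched to $\Delta g_n$. Raising $c$ or $\mu$ therefore cannot help the threshold to outrun this drift. It shrinks the weights, and the drift grows in proportion.

**Remark 1.2 (Differences from manifold identification).** Finite-time identification of the support or active set is known for dual averaging and related stochastic methods [14, 6, 12, 17]. For nonconvex networks, [12] proves it on the event that the iterates converge. These results concern a fixed penalty or constraint, and their criterion is a condition on the gradient at the limit. In gRDA the penalty per step tends to zero, and we show that the gradient at the limit vanishes. The criterion that takes its place involves third derivatives and the noise covariance. For gRDA itself, [3] proves support recovery for least squares with orthogonal design, letting $\gamma\to0$ first.

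### 1.2 Contributions

We prove the picture above for every fixed $\gamma>0$ and $c>0$. Theorem 3.3 gives the exact growth of the norm, and shows that a permanently pruned network is a critical point of the unpenalized loss. Theorem 3.4 gives a necessary condition and a nearly matching sufficient condition for settling when $\mu>1/4$. Neither involves $\gamma$, $c$ or $\mu$. Theorem 3.5 shows that the exponent $1/4$ cannot be lowered. Theorem 3.6 identifies the implicit objective under label noise, where $S$ is the set of surviving weights and $H$ the Hessian:

$$R_S(w)=\|w\|_1^2\sum_{i\in S}H_{ii}(w).\tag{1}$$

Two earlier ideas are used. That penalties on normalized weights act through the effective learning rate is due to [19, 11], and the norm recursion without a threshold appears in [1]. The noise-induced drift of stochastic gradient descent (SGD) along a valley was found in [2, 5]. Li, Wang and Arora [15] derived it with Katzenberger's limit map [13], and [16] treats normalization with weight decay. The results of [15, 16] are limits of vanishing learning rate. We apply the limit map to the hidden accumulators of the pruned weights as well as to the surviving weights, and control both for all time at a fixed learning rate.

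## 2 The gRDA algorithm on normalized networks

Let $Z_1,Z_2,\dots$ be i.i.d., independent of the initializer $w_0$, and take finitely many values, each with positive probability. A value may encode a minibatch, its augmentation and its noisy labels. Let $f(w;Z)$ be the loss, and put

$$\ell=\mathbb E f(\cdot\,;Z),\qquad G=\nabla\ell,\qquad H=\nabla^2\ell,\qquad\Sigma=\mathbb E[\nabla f\,\nabla f^\top].$$

Fix $\gamma,c>0$ and $\mu\in(0,1)$. Starting from $v_0=w_0$ and $g_0=0$, the algorithm of [3, 4] is

$$v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{n+1}),\qquad w_{n+1}=\mathcal S_{g_{n+1}}(v_{n+1}),\qquad g_{n+1}=\bar c\,n^\mu.\tag{gRDA}$$

Here $\bar c=c\gamma^{\mu+1/2}$, and $\mathcal S_g(v)=\operatorname{sign}(v)(|v|-g)_+$ acts coordinatewise. Throughout we assume:

**(A1)** Each $f(\cdot\,;Z)$ is $C^\infty$ on an open cone $\Omega\subset\mathbb R^d\setminus\{0\}$, and $f(tw;Z)=f(w;Z)$ for all $t>0$.

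A run that leaves $\Omega$ is stopped and does not settle. Limits $\theta$ are always taken in $\Omega$. Where indicated, we also assume:

**(A2)** The coordinates are partitioned into blocks $w^{(1)},\dots,w^{(L)}$. The set $\Omega$ consists of the vectors with no zero block, and $f$ is unchanged when any one block is multiplied by a positive number.

**Remark 2.1 (Conditions (A1) and (A2)).** Both hold, at any depth, for networks with smooth activations in which all trained weights are normalized and the remaining parameters are frozen. The normalization can be weight normalization [18], or batch normalization with the scale-invariant smoothing of [1]. Each neuron or filter is a block.

The natural scale of the weights will be

$$\rho_n=\begin{cases}(\gamma^2n)^{1/4},&\mu\le1/4,\\[2pt]\big(\gamma^2n^{1-\mu}/(\mu\bar c)\big)^{1/3},&\mu>1/4.\end{cases}\tag{2}$$

## 3 Theoretical analysis

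Given $\theta\in\Omega$, let $\sigma=\operatorname{sign}(\theta)$, let $S$ be its support, and let $P$ be the coordinate projection onto $\mathbb R^S\subset\mathbb R^d$. The Hessian and the noise level of the pruned network are

$$A=PHP,\qquad\chi=\operatorname{tr}(P\Sigma P).$$

**Definition 3.1 (Regular point).** The point $\theta$ is *regular* if it lies on a smooth submanifold $M\subset\mathbb R^S$ such that, at every $y\in M$:

- **(R1)** $G(y)=0$, $A(y)\succeq0$, and $\ker A(y)\cap\mathbb R^S$ is the tangent space $T_yM$.
- **(R2)** $\chi(y)>0$, and $P\Sigma(y)P$ vanishes on $T_yM$.

By the Morse–Bott lemma, $M$ coincides near $\theta$ with the critical set of $\ell|_{\mathbb R^S}$. By (A1), we may take $M$ to be a cone whose points all have sign $\sigma$. On $M$, define

$$Q=I-HA^+,\qquad K=\int_0^\infty e^{-tA}P\Sigma Pe^{-tA}\,dt,\qquad b=\tfrac12D^2G[K].\tag{3}$$

Here $A^+$ is the pseudoinverse and $D^2G[K]=\sum_{i,k}K_{ik}\,\partial_i\partial_kG$. The integral converges by (R1) and (R2), and $AK+KA=P\Sigma P$. The matrix $K$ describes the fluctuations of SGD across the valley, and $b$ is the mean gradient that they create.

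The matrix $PQ=P-AA^+$ is the orthogonal projection onto $T_yM$. For $j\notin S$, put

$$\xi_j=Q^\top e_j=e_j-A^+He_j.$$

This direction revives weight $j$ while the surviving weights compensate, as in the optimal brain surgeon [10].

**Definition 3.2 (Regrowth score and stability).** For a regular unit vector $\theta$, the *regrowth score* is

$$z(\theta)=-Q(\theta)\Big(\sigma+\frac{2\|\theta\|_1}{\chi(\theta)}\,b(\theta)\Big).\tag{4}$$

Put $\hat\theta=\{\chi(\theta)/(2\|\theta\|_1)\}^{1/3}\theta$. We call $\theta$ *stable* if $\hat\theta$ is an equilibrium of

$$\dot y=-PQ(y)\{\sigma+b(y)\},\qquad y\in M,\tag{5}$$

at which all eigenvalues of the linearization have negative real part.

The functions $Q$, $\chi$ and $b$ are homogeneous of degrees $0$, $-2$ and $-3$. Therefore $z(\theta)=-Q(\hat\theta)\{\sigma+b(\hat\theta)\}$, and $\hat\theta$ is an equilibrium of (5) exactly when $Pz(\theta)=0$.

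In the almost sure statements below, the limit $\theta$ may be random.

**Theorem 3.3.** Almost surely, if the run settles at $\theta$ and $\chi(\theta)>0$, then $G(\theta)=0$ and $\|w_n\|/\rho_n$ converges to a number $t_*\in(0,\infty)$. Moreover,

$$t_*=\{2\chi(\theta)\}^{1/4}\ \text{ if }\mu<\tfrac14,\qquad t_*=\Big\{\frac{\chi(\theta)}{2\|\theta\|_1}\Big\}^{1/3}\ \text{ if }\mu>\tfrac14.$$

The next theorem is the main result.

**Theorem 3.4.** Let $1/4<\mu<1$.

(a) Almost surely, if the run settles at a regular $\theta$, then

$$v_n/g_n\to\sigma+z(\theta),\qquad Pz(\theta)=0,\qquad\|z(\theta)\|_\infty\le1.$$

(b) Let $\theta$ be regular and stable, with $\|z(\theta)\|_\infty<1$. For every $\eta\in(0,1)$ there are a neighborhood $\mathcal O$ of $\hat\theta$ in $\mathbb R^S$ and an integer $m_0$ with the following property. If at a time $m\ge m_0$

$$w_m/\rho_m\in\mathcal O\quad\text{and}\quad|v_{m,j}|\le(1-\eta)g_m\ \text{ for all }j\notin S,\tag{6}$$

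then the run settles at $\theta$ with conditional probability at least $1-\eta$.

(c) Let $\theta$ be as in (b). If (A2) holds and the law of $w_0$ has full support, then the run settles at $\theta$ with positive probability.

For smaller exponents, the inequalities $|z_j|\le1$ are replaced by equations.

**Theorem 3.5.** Let $0<\mu\le1/4$. Almost surely, if the run settles at a regular $\theta$, then $\xi_j^\top\Sigma\,\xi_j=0$ at $\theta$ for every $j\notin S$. If $\mu<1/4$, then also $\xi_j^\top b=0$ at $\theta$ for every $j\notin S$.

Thus a threshold with $\mu<1/4$ can hold a weight at zero only when its accumulator has neither noise nor drift at leading order.

**Theorem 3.6.** Let $\theta$ be a regular unit vector, and suppose that $\Sigma=\kappa H$ on $M$ for a constant $\kappa>0$. Put $T=\sum_{i\in S}H_{ii}$. Then

$$z(\theta)=-Q(\theta)\big\{\sigma+\tfrac12\|\theta\|_1\nabla\log T(\theta)\big\},\tag{7}$$

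which does not depend on $\kappa$. With $R_S$ as in (1):

(a) The conditions $Pz(\theta)=0$ and $\|z(\theta)\|_\infty\le1$ hold if and only if $R_S$ has a nonnegative one-sided derivative at $\theta$ in every direction of $\ker(PH(\theta))$. This space equals $\mathcal P_0=\ker H(\theta)$ when $\operatorname{rank}A(\theta)=\operatorname{rank}H(\theta)$.

(b) The point $\theta$ is stable if and only if it is a nondegenerate local minimum of $R_S$ on $\{y\in M:\|y\|=1\}$.

**Remark 3.7 (Conditions (R1) and (R2)).** Condition (R1) says that the pruned network lies in a smooth valley of minima. Condition (R2) says that the gradient noise is nonzero and does not point along that valley. The second part holds whenever all points of $M$ give the same outputs on the training data.

For example, take $f=\frac12(h_i(w)-Y_i\pm\sqrt\kappa)^2$, with a uniform index $i\le N$ and an independent fair sign. Suppose $h_i(\theta)=Y_i$ for all $i$, and the vectors $P\nabla h_i(\theta)$ are linearly independent. Near $\theta$, the interpolating points of $\mathbb R^S$ form a manifold on which $H=N^{-1}\sum_i\nabla h_i\nabla h_i^\top$ and $\Sigma=\kappa H$. So $\theta$ is regular and Theorem 3.6 applies.

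**Remark 3.8 (Stability and balance between layers).** Assume (A2), and let $\chi_l$ be the sum of $\Sigma_{ii}$ over the surviving weights of block $l$. Regard $y^{(l)}$ as a vector in $\mathbb R^d$; it is tangent to $M$. Euler's identity gives

$$y^{(l)\top}\nabla H_{ik}=-(1_{\{i\in l\}}+1_{\{k\in l\}})H_{ik}.$$

Together with $AK+KA=P\Sigma P$, this yields $y^{(l)\top}b=-\chi_l/2$. Hence every limit in Theorem 3.4(a) satisfies

$$\|\theta^{(l)}\|_1/\|\theta\|_1=\chi_l(\theta)/\chi(\theta).$$

Each block holds the same share of the $\ell_1$ norm as of the gradient noise.

Suppose further that $M$ consists only of block rescalings of one network, and that every $\chi_l>0$. Then (5) splits into equations $\dot t_l=-\alpha_l+\alpha_l'/t_l^3$ for the block norms, with $\alpha_l,\alpha_l'>0$. There is exactly one equilibrium, and it is automatically stable.

## 4 Examples

### 4.1 An uninformative input

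Suppose one input feature is a fair random sign, independent of the rest of the data. Flipping all first-layer weights attached to it does not change $\ell$. For such weights the exponent $1/4$ is exact, whatever the depth.

**Corollary 4.1.** Assume (A2), and let $w_0$ have full support. Let $\theta$ be regular and stable. Suppose $\ell$ is unchanged when all coordinates outside $S$ change sign, and $\Sigma_{jj}(\theta)>0$ for some $j\notin S$. Then the run settles at $\theta$ with positive probability if and only if $\mu>1/4$.

**Proof.** By symmetry, $G_j$ vanishes on $\mathbb R^S\cap\Omega$ for $j\notin S$. Hence $PHe_j=0$, $\xi_j=e_j$, $b_j=0$ and $z_j=0$. Stability gives $Pz=0$. Apply Theorems 3.4(c) and 3.5. ∎

### 4.2 A normalized neuron

The first term of the score, $-\xi_j^\top\sigma=e_j^\top HA^+\sigma$, is the quantity in the irrepresentable condition for the Lasso [20]. One might therefore expect gRDA to settle at minimizers of $\|w\|_1/\|w\|$ on the valley. This fails in both directions.

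Take $d=3$, one data point $(X,Y)$, and $f=\frac12(X^\top w/\|w\|-Y\pm\sqrt\kappa)^2$. Let $\theta=(\theta_1,\theta_2,0)$ be a unit vector with $\theta_1,\theta_2>0$ and $X^\top\theta=Y$. Put $\theta^\perp=(-\theta_2,\theta_1,0)$, and suppose $s=X^\top\theta^\perp\ne0$. Then $M$ is a ray, and $\theta$ is regular and stable by Remarks 3.7 and 3.8.

On the circle $\{\|w\|=1,\ X^\top w=Y\}$ we have

$$H=(X-Yw)(X-Yw)^\top,\qquad T=\|X\|^2-Y^2-(X_3-Yw_3)^2.$$

The vector $\xi_3=e_3-(X_3/s)\theta^\perp$ is tangent to this circle at $\theta$, and $T(\theta)=s^2$. So (7) gives

$$z_3=\frac{X_3}{s}(\theta_1-\theta_2)-\frac{X_3Y}{s^2}(\theta_1+\theta_2).$$

**A global minimizer that is never permanent.** Let $X=(1,1,\frac12)$, $Y=\frac75$ and $\theta=(\frac45,\frac35,0)$. On the valley, $\|w\|_1\ge X^\top w=Y\|w\|$, so $\theta$ minimizes $\|w\|_1/\|w\|$. But $z_3=\frac12-\frac{49}2=-24$. For every $\gamma,c,\kappa>0$ and $\mu\in(1/4,1)$, the run almost surely does not settle at $\theta$.

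**A permanent limit that is not stationary.** Let $X=(-1,7,30)$, $Y=\sqrt5$ and $\theta=(2,1,0)/\sqrt5$. The one-sided derivative of $\|w\|_1/\|w\|$ along $\xi_3$ is $-1$. But $z_3=2-2=0$. With a Gaussian initializer, the run settles at $\theta$ with positive probability for every $\mu\in(1/4,1)$. Since $\xi_3^\top b\neq0$, it almost surely does not for $\mu<1/4$.

## 5 Discussion and future work

On a normalized network with $\mu>1/4$, the conditions for a mask to last do not depend on the hyperparameters of gRDA. The hyperparameters can still affect which mask is reached and how soon. Weights can return at any learning rate, however small. Under label noise, the sharpness factor in (1) also persists however weak the noise is.

We have not shown that every run settles, and the probability in Theorem 3.4(c) is not quantified. The case $\|z\|_\infty=1$, equilibria of (5) that are not linearly stable, and sufficient conditions at $\mu=1/4$ remain open. The networks in [4] also have ReLU activations and trained gains, which (A1) excludes. Our results therefore give a mechanism for the regrowth observed there, but do not prove that it is the cause.

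# APPENDIX

## A A corrector for the accumulators

Besides textbook facts, we use two published results.

**Smoothness of the limit map [7, 8].** Let a $C^\infty$ vector field vanish on a $C^\infty$ submanifold of codimension $k$. Suppose that at each point of the submanifold, the Jacobian has $k$ eigenvalues with negative real part. Then trajectories starting near a given point of the submanifold converge to points of the submanifold, and the limit is a $C^3$ function of the starting point.

**Law of the iterated logarithm [9].** We need only the following consequence. A real martingale $N_n$ with uniformly bounded increments and predictable variation $\langle N\rangle_n$ satisfies $\limsup_n|N_n|/\langle N\rangle_n^{1/2}=\infty$ almost surely on $\{\langle N\rangle_\infty=\infty\}$.

**Proposition A.1.** Every regular point is the center of a closed ball $\mathcal B\subset\mathbb R^S$ such that the closed ball of twice the radius lies in $\Omega$, and the following hold on this larger ball.

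(i) All points have sign $\sigma$, and the nearest-point projection $\pi$ onto $M$ is smooth. Both $\ell(x)-\ell(\pi x)$ and $\|PG(x)\|^2$ lie between two positive multiples of $\operatorname{dist}(x,M)^2$.

(ii) There is a $C^3$ map $U$ into $\mathbb R^d$, extended by $U(y)=U(Py)$, such that $U=0$ on $M$, $x+PU(x)\in M$, and

$$\{I+DU(x)\}G(x)=0.\tag{A.1}$$

(iii) On $M$ we have $I+DU=Q$, and for every symmetric matrix $K'=PK'P$,

$$D^2U[AK'+K'A]=-Q\,D^2G[K'].\tag{A.2}$$

In particular, $D^2U[P\Sigma P]=-2Qb$.

**Proof of Proposition A.1.** Part (i) follows from (R1) and Taylor expansion in the directions normal to $M$.

For (ii), consider the flow $\dot y=-G(Py)$ in $\mathbb R^d$. The field vanishes on $M+(\mathbb R^S)^\perp$. Its Jacobian $-HP$ has the same nonzero eigenvalues as $-A$. By (R1), they are negative and their number is the codimension. So the limit map $\Phi$ is $C^3$. The flow commutes with translations by $(\mathbb R^S)^\perp$, hence $\Phi(y)=y+U(Py)$ for some map $U$. The map $\Phi$ fixes $M$, takes values in $M+(\mathbb R^S)^\perp$, and is constant along trajectories. These are the three assertions of (ii).

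For (iii), differentiate (A.1) at $y\in M$ in a direction $u\in\mathbb R^S$. Since $G(y)=0$, this gives $Hu+DU\,Au=0$. Also $DU$ vanishes on $T_yM$ and on $(\mathbb R^S)^\perp$. Therefore $DU=DU\,AA^+=-HA^+$. Differentiating (A.1) twice, in directions $u,u'\in\mathbb R^S$, gives

$$(I+DU)D^2G[u,u']+D^2U[u,Au']+D^2U[Au,u']=0.$$

Contracting with $K'$ yields (A.2). ∎

## B Proofs of the theorems

### B.1 Preliminary results

Write $\Delta$ for forward differences, and $\mathbb E_n$ for expectation given $w_0,Z_1,\dots,Z_n$. Put

$$a_n=\frac{\gamma}{\rho_n^2},\qquad p_n=\frac{\Delta g_n}{\rho_na_n^2},\qquad q_n=\frac{\Delta\rho_n}{\rho_na_n^2},\qquad\Lambda_n=\sum_{1\le k<n}\rho_ka_k^2.$$

By (2), there is $\beta>0$ such that $a_n$, $p_n-p$ and $q_n-q$ are all $O(n^{-\beta})$, where

$$(p,q)=\begin{cases}(0,\ 1/4),&\mu<1/4,\\(c\gamma^{1/4}/4,\ 1/4),&\mu=1/4,\\(1,\ 0),&\mu>1/4.\end{cases}$$

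Consequently,

$$g_n/\Lambda_n\to p,\qquad\rho_n/\Lambda_n\to q,\qquad\Lambda_n\asymp n\rho_na_n^2.\tag{B.1}$$

We have $a_n^{-2}=n$ if $\mu\le1/4$, and $a_n^{-2}$ is a multiple of $n^{4(1-\mu)/3}$ otherwise. In all cases $\sum a_n^2=\infty$, and $\Delta(a_n^{-2})\le1$ for large $n$. Finally,

$$\sum_n(\rho_na_n/\Lambda_{n+1})^2\le C\sum_n(na_n)^{-2}<\infty\qquad\text{if }\mu>1/4.\tag{B.2}$$

Fix a sign vector $\sigma$ and a time $m$. The *frozen chain* starts from $v_m$ and follows (gRDA), with the soft threshold replaced by $w_n=Pv_n-g_n\sigma$. It agrees with gRDA as long as $\operatorname{sign}(w_n)=\sigma$ and $|v_{n,j}|\le g_n$ for all $j\notin S$.

Take a ball $\mathcal B$ from Proposition A.1. For the frozen chain, define

$$x_n=\frac{w_n}{\rho_n},\qquad\varepsilon_n=\operatorname{dist}(x_n,M)+n^{-\beta},\qquad Y_n=v_n-g_n\sigma+\rho_nU(x_n).$$

On $M$, let $F=Q(p\sigma+b)$.

**Lemma B.1.** If $n$ is large and $x_n\in\mathcal B$, then

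$$\Delta Y_n=\rho_na_n\zeta_{n+1}-\rho_na_n^2\{F(\pi x_n)+O(\varepsilon_n)\},\tag{B.3}$$

where $\mathbb E_n\zeta_{n+1}=0$ and

$$\zeta_{n+1}=-Q(\pi x_n)\nabla f(\pi x_n;Z_{n+1})+O(\varepsilon_n),\qquad P\zeta_{n+1}=O(\varepsilon_n).$$

The implied constants are deterministic and uniform over $\mathcal B$.

**Proof of Lemma B.1.** Abbreviate $\nabla f=\nabla f(x_n;Z_{n+1})$. By (A1), $\Delta v_n=-\rho_na_n\nabla f$. Hence

$$\begin{aligned}x_{n+1}&=\frac{x_n-a_nP\nabla f-p_na_n^2\sigma}{1+q_na_n^2}\\&=x_n-a_nP\nabla f-a_n^2(p\sigma+qx_n)+O(a_n^2n^{-\beta}).\end{aligned}\tag{B.4}$$

By the definition of $Y_n$,

$$\Delta Y_n/\rho_n=-a_n\nabla f-p_na_n^2\sigma+U(x_{n+1})-U(x_n)+q_na_n^2U(x_{n+1}).$$

Since $U$ vanishes on $M$ and $M$ is a cone, both $U(x_{n+1})$ and $DU(x_n)x_n$ are $O(\varepsilon_n)$. Taylor expansion, with derivatives taken at $x_n$, therefore gives

$$\Delta Y_n/\rho_n=-a_n(I+DU)\nabla f-a_n^2\big\{p(I+DU)\sigma-\tfrac12D^2U[P\nabla f,P\nabla f]+O(\varepsilon_n)\big\}.$$

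The first term has conditional mean zero by (A.1). The conditional mean of the braces is $F(\pi x_n)+O(\varepsilon_n)$ by Proposition A.1(iii).

Set $\zeta_{n+1}=(\Delta Y_n-\mathbb E_n\Delta Y_n)/(\rho_na_n)$. Its stated form follows because $a_n=O(\varepsilon_n)$. By (R2), every sample gradient at $\pi x_n$ is orthogonal to $T_{\pi x_n}M$, so it is annihilated by $PQ$. This gives the bound on $P\zeta_{n+1}$. ∎

Let $\tau$ be the first time $n\ge m$ with $x_n\notin\mathcal B$, and define the martingale

$$N_n=\sum_{m\le k<n\wedge\tau}\rho_ka_k\zeta_{k+1}.\tag{B.5}$$

### B.2 Proof of Theorem 3.3

Fix $\sigma$, and work on the event that the run settles at some $\theta$ with this sign and $\chi(\theta)>0$. The null sets below are indexed by integers, sample values and members of a countable compact exhaustion of $\Omega$. They therefore do not depend on $\theta$.

Write $r_n=\|w_n\|$ and $\theta_n=w_n/r_n$. For large $n$,

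$$w_{n+1}=w_n-\frac{\gamma}{r_n}P\nabla f(\theta_n;Z_{n+1})-\Delta g_n\sigma,\tag{B.6}$$

and the gradient term is orthogonal to $\theta_n$.

**Step 1: $r_n\to\infty$.** Choose a sample value $Z^\circ$ with $P\nabla f(\theta;Z^\circ)\ne0$. Suppose that $r_n\le k$ infinitely often, for some integer $k$. By the conditional Borel–Cantelli lemma, $Z_{n+1}=Z^\circ$ at infinitely many of these times. At those times, the component of $w_{n+1}$ along $\theta_n$ is at most $k$. The orthogonal component has norm at least $(\gamma/k)\|P\nabla f(\theta;Z^\circ)\|-o(1)$, since $\Delta g_n\to0$. This contradicts $\theta_{n+1}-\theta_n\to0$.

**Step 2: the growth of the norm.** Let $X_{n+1}=\|P\nabla f(\theta_n;Z_{n+1})\|^2$. Along the run it is bounded, and $\mathbb E_nX_{n+1}\to\chi(\theta)$. By (B.6) and Step 1,

$$r_{n+1}^2-r_n^2=\gamma^2X_{n+1}/r_n^2-2\Delta g_n\,r_n\{\|\theta\|_1+o(1)\}.$$

In particular $r_{n+1}/r_n\to1$. Multiply by $r_{n+1}^2+r_n^2$ and put $u_n=(r_n/\rho_n)^4$. This gives

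$$\Delta u_n=a_n^2\{2X_{n+1}+o(1)-4p_n'u_n^{3/4}-4q_n'u_n\},$$

where $p_n',q_n'\ge0$ for large $n$, $p_n'\to p\|\theta\|_1$ and $q_n'\to q$.

To remove the noise, take a set $\mathcal K$ in the exhaustion that contains $\theta$ in its interior. Starting from zero at a large deterministic time, define

$$\nu_{n+1}=(1-a_n^2)\nu_n+2a_n^2(X_{n+1}-\mathbb E_nX_{n+1})1_{\{\theta_n\in\mathcal K\}}.$$

Then $\nu_{n+1}$ is a sum of bounded martingale differences with weights $a_k^2\prod_{i=k+1}^n(1-a_i^2)$. These weights sum to at most one. They are nondecreasing in $k$, because $\Delta(a_k^{-2})\le1$. So their squares sum to at most $a_n^2$. Azuma's inequality and the Borel–Cantelli lemma give $\nu_n\to0$ almost surely.

For $\tilde u_n=u_n-\nu_n$ we obtain

$$\Delta\tilde u_n=a_n^2\{2\chi(\theta)+o(1)-4p_n'u_n^{3/4}-4q_n'u_n\}.$$

The function $2\chi(\theta)-4p\|\theta\|_1u^{3/4}-4qu$ is strictly decreasing and has one zero $u_*>0$. Fix $\eta>0$. There is $c_\eta>0$ such that, for large $n$,

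- $\Delta\tilde u_n\le-c_\eta a_n^2$ when $\tilde u_n\ge u_*+\eta$;
- $\Delta\tilde u_n\ge c_\eta a_n^2$ when $\tilde u_n\le u_*-\eta$.

Moreover $|\Delta\tilde u_n|=O(a_n^2(1+|\tilde u_n|))$, and $\sum a_n^2=\infty$. So $\tilde u_n$ enters $[u_*-\eta,u_*+\eta]$ and eventually stays within $2\eta$ of $u_*$. Hence $r_n/\rho_n\to t_*=u_*^{1/4}$, which has the stated values.

**Step 3: $G(\theta)=0$.** We now have $x_n=w_n/\rho_n\to x_*=t_*\theta$. Put $\Gamma_n=\sum_{1\le k<n}\rho_ka_k\asymp n\rho_na_n$. Recall that $\Delta v_n=-\rho_na_n\nabla f(x_n;Z_{n+1})$, and note that $\sum(\rho_na_n/\Gamma_{n+1})^2<\infty$. The martingale strong law, localized to compact sets as in Step 2, gives $v_n/\Gamma_n\to-G(x_*)$. On the other hand, (B.1) gives

$$\|v_n\|\le r_n+\sqrt d\,g_n=O(\Lambda_n)=o(\Gamma_n).$$

So $G(x_*)=0$, and hence $G(\theta)=0$. ∎

### B.3 Proof of Theorems 3.4(a) and 3.5

For each $\sigma$, the interiors of countably many balls from Proposition A.1 cover the regular points with sign $\sigma$. By Theorem 3.3, it suffices to fix one ball $\mathcal B$ and a large $m$, and to work on the following event: the run settles at a regular $\theta$, $x_n\in\mathcal B$ for all $n\ge m$, and $x_n\to x_*=t_*\theta$.

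On this event gRDA equals the frozen chain and $\tau=\infty$. Since $G(x_*)=0$, we have $x_*\in M$ and $\varepsilon_n\to0$. Summing (B.3) gives

$$\frac{Y_n-N_n}{\Lambda_n}\to-F(x_*),\qquad Y_n=w_n+(I-P)v_n+o(\rho_n).\tag{B.7}$$

**Step 1: $\mu>1/4$.** Here $x_*=\hat\theta$ and $-F(x_*)=z(\theta)$. By (B.2) and the martingale strong law, $N_n/\Lambda_n\to0$. By (B.1), $\Lambda_n\sim g_n$ and $w_n/g_n\to0$. So (B.7) becomes

$$(I-P)v_n/g_n\to z(\theta).$$

The left side vanishes on $S$ and has entries in $[-1,1]$. Also $Pv_n/g_n=\sigma+w_n/g_n\to\sigma$. This proves Theorem 3.4(a).

**Step 2: $\mu\le1/4$.** Fix $j\notin S$. Now $\Lambda_n\sim4\rho_n$ and $|v_{n,j}|\le g_n=O(\rho_n)$. So (B.7) gives $N_{n,j}=O(\rho_n)$. Since $\sum_{k<n}\rho_k^2a_k^2\sim2\rho_n^2$, Lemma B.1 gives

$$\langle N_{\cdot,j}\rangle_n/\rho_n^2\to2(\xi_j^\top\Sigma\,\xi_j)(x_*).$$

The increments of $N$ are uniformly bounded. A positive limit would therefore contradict the law of the iterated logarithm. By homogeneity, $\xi_j^\top\Sigma\,\xi_j=0$ at $\theta$.

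**Step 3: $\mu<1/4$.** Now $p=0$ and $g_n=o(\rho_n)$. So (B.7) gives $N_{n,j}/\rho_n\to4(\xi_j^\top b)(x_*)$, while $\langle N_{\cdot,j}\rangle_n=o(\rho_n^2)$ by Step 2.

Let $\eta,\eta'>0$. Stop the martingale before its predictable variation exceeds $\eta'\rho_n^2$, and apply Chebyshev's inequality:

$$\mathbb P\big(|N_{n,j}|>\eta\rho_n,\ \langle N_{\cdot,j}\rangle_n\le\eta'\rho_n^2\big)\le\eta'/\eta^2.$$

By Fatou's lemma, the part of our event on which $4|(\xi_j^\top b)(x_*)|>\eta$ has probability at most $\eta'/\eta^2$. Let $\eta'\to0$ and then $\eta\to0$. This proves Theorem 3.5. ∎

### B.4 Proof of Theorem 3.4(b)

Decreasing $\eta$ strengthens the claim, so assume $\|z(\theta)\|_\infty<1-\eta$. Take $\mathcal B$ centered at $\hat\theta$. By stability and Lyapunov's theorem, there are $\lambda>0$ and a smooth function $W$ on $M$ near $\hat\theta$ with

$$W(y)\asymp\|y-\hat\theta\|^2,\qquad DW(y)\,PF(y)\ge\lambda W(y).$$

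Extend $W$ off $M$ as $W\circ\pi$. Shrink $\mathcal B$ so that these relations hold at all points used below. Since $F(\hat\theta)=-z(\theta)$, we can also arrange that, for large $n$ and $x_n\in\mathcal B$, every entry of the braces in (B.3) has magnitude at most $1-\eta$.

Run the frozen chain from a state satisfying (6), with $\mathcal O\subset\mathcal B$ to be chosen.

**Step 1: drift estimates.** Let $m\le n<\tau$. Put

$$V_n=\ell(x_n)-\ell(\hat\theta),\qquad\tilde x_n=x_n+PU(x_n)=PY_n/\rho_n\in M,\qquad W_n=W(\tilde x_n).$$

By (B.4) and Proposition A.1(i), after decreasing $\lambda$ if necessary,

$$\mathbb E_n\Delta V_n\le-\lambda a_nV_n+Ca_n^2,\qquad(\Delta V_n)^2\le Ca_n^2(V_n+a_n^2).\tag{B.8}$$

Since $q=0$, we have $\rho_n/\rho_{n+1}=1+O(a_n^2n^{-\beta})$. Also $\tilde x_n-\pi x_n=O(\varepsilon_n)$. So Lemma B.1 gives

$$\Delta\tilde x_n=a_nP\zeta_{n+1}-a_n^2\{PF(\tilde x_n)+O(\varepsilon_n)\}=O(a_n\varepsilon_n).$$

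Taylor expansion of $W$ yields

$$\mathbb E_n\Delta W_n\le-\lambda a_n^2W_n+Ca_n^2\varepsilon_n,\qquad|\Delta W_n|\le Ca_n\varepsilon_n.\tag{B.9}$$

**Step 2: the surviving weights converge.** The error terms in (B.8) and (B.9) need not be summable, so we take high powers. For $s,s'\ge0$ and an integer $k\ge2$,

$$s'^k\le s^k+ks^{k-1}(s'-s)+C_k\{s^{k-2}(s'-s)^2+|s'-s|^k\}.$$

Combine this with (B.8), (B.9) and Young's inequality. For $a_n\le1$,

$$\begin{aligned}\mathbb E_nV_{n+1}^k&\le V_n^k+a_n\big\{-k\lambda V_n^k+C_k(a_nV_n^{k-1}+a_n^2V_n^{k-2}+a_n^{k/2}V_n^{k/2}+a_n^k)\big\}\\&\le(1-\lambda a_n)V_n^k+C_k'a_n^{k+1},\\[4pt]\mathbb E_nW_{n+1}^{2k}&\le W_n^{2k}+a_n^2\big\{-2k\lambda W_n^{2k}+C_k(\varepsilon_nW_n^{2k-1}+\varepsilon_n^2W_n^{2k-2}+\varepsilon_n^{2k})\big\}\\&\le(1-\lambda a_n^2)W_n^{2k}+C_k'a_n^2(V_n^k+n^{-2k\beta}).\end{aligned}$$

Fix $k\ge\max\{2,2/\beta\}$ and put $J_n=V_n^k+W_n^{2k}$. For large $n$ we have $\lambda a_n-C_k'a_n^2\ge\lambda a_n^2$, and so

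$$\mathbb E_nJ_{n+1}\le(1-\lambda a_n^2)J_n+Cn^{-2}\qquad(m\le n<\tau).\tag{B.10}$$

Here $J_n=J(x_n)$ for a continuous function $J$ on the doubled ball, which vanishes only at $\hat\theta$. For large $m$, the exit point $x_\tau$ lies in the doubled ball. Thus $J_\tau\ge J_*$ for a constant $J_*>0$.

By (B.10), $J_{n\wedge\tau}+C\sum_{i\ge n}i^{-2}$ is a nonnegative supermartingale. Its maximal inequality gives, conditionally on the state at time $m$,

$$\mathbb P(\tau<\infty)\le\{J(x_m)+C'/m\}/J_*.$$

This is at most $\eta/2$ when $\mathcal O$ is small and $m_0$ is large. On $\{\tau=\infty\}$, the Robbins–Siegmund theorem applied to (B.10) shows that $J_n$ converges and $\sum a_n^2J_n<\infty$, almost surely. Since $\sum a_n^2=\infty$, we get $J_n\to0$, so $x_n\to\hat\theta$.

**Step 3: the pruned weights stay at zero.** Let $j\notin S$. On $\{\tau=\infty\}$ we have $Y_{n,j}=v_{n,j}+O(\rho_n)$. Summing (B.3) and using (6),

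$$|v_{n,j}|\le(1-\eta)(g_m+\Lambda_n-\Lambda_m)+C\rho_n+|N_{n,j}|.$$

Recall that $\Lambda_n\sim g_n$ and $\rho_n=o(g_n)$. If $m_0$ is large, the right side is at most $(1-\eta/2)g_n+|N_{n,j}|$ for all $n\ge m$. By the Hájek–Rényi inequality for martingales and (B.2),

$$\mathbb P\Big(\sup_{n\ge m}\frac{\|N_n\|_\infty}{g_n}\ge\frac\eta2\Big)\le\frac C{\eta^2}\sum_{n\ge m}\Big(\frac{\rho_na_n}{g_{n+1}}\Big)^2\le\frac\eta2$$

for large $m_0$.

Hence, with probability at least $1-\eta$, the frozen chain has $x_n\to\hat\theta$, and for all $n\ge m$ it satisfies $x_n\in\mathcal B$ and $|v_{n,j}|<g_n$ for $j\notin S$. On that event it equals gRDA, which settles at $\theta$. ∎

### B.5 Proof of Theorem 3.4(c)

Fix a sample value $Z^\circ$ and put $h=f(\cdot\,;Z^\circ)$. For large $m$, we construct an initializer that the samples $Z_1=\dots=Z_m=Z^\circ$ carry to $v_m=g_m\sigma+\rho_m\hat\theta$. The construction runs backward in time.

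Let $r(w)=\min_l\|w^{(l)}\|$. By (A2) and compactness of the product of unit spheres,

$$|h|\le C,\qquad\|\nabla h\|\le C/r,\qquad\|\nabla^2h\|\le C/r^2.$$

Note also that $0\le\Delta g_n\le\bar c$. Let $r_0$ be a large constant that does not depend on $m$.

**Step 1: one backward step.** Suppose $v_{n+1}$ is given and $r(w_{n+1})\ge r_0$. On the closed unit ball around $v_{n+1}$, we have $\|\mathcal S_{g_n}(v)-w_{n+1}\|\le1+\sqrt d\,\bar c$. For large $r_0$, the map

$$v\mapsto v_{n+1}+\gamma\nabla h(\mathcal S_{g_n}(v))$$

is therefore a contraction of this ball into itself. Its fixed point $v_n$ is a predecessor of $v_{n+1}$ under (gRDA). For large $r_0$ we also have $r(w_n)\ge d\bar c$, and $\gamma\|\nabla^2h\|\le1/2$ on the segment from $w_n$ to $w_{n+1}$.

**Step 2: the blocks remain large.** Write $v_n=w_n+g_n\phi_n$, where $\phi_n$ is a subgradient of $\|\cdot\|_1$ at $w_n$. Then

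$$\Delta v_n=\Delta w_n+\Delta g_n\,\phi_n+g_{n+1}\Delta\phi_n.$$

Let $E=-g_{n+1}w_n^\top\Delta\phi_n$. Every coordinate contributes a nonnegative amount to $E$, and $w_{n+1}^\top\Delta\phi_n\ge0$.

By (A2), each block of $\Delta v_n$ is orthogonal to the same block of $w_n$. Therefore

$$\Delta\|w_n^{(l)}\|^2\le\|\Delta w_n\|^2-2\Delta g_n\|w_n^{(l)}\|_1+2E.$$

Since $\gamma\nabla h(w_n)=-\Delta v_n$, Taylor's theorem gives

$$\begin{aligned}2\gamma\,\Delta h(w_n)&\le-2\Delta v_n^\top\Delta w_n+\tfrac12\|\Delta w_n\|^2\\&\le-\tfrac32\|\Delta w_n\|^2+2\sqrt d\,\Delta g_n\|\Delta w_n\|-2E.\end{aligned}$$

Add the two bounds and maximize over $\|\Delta w_n\|$:

$$\Delta\big\{\|w_n^{(l)}\|^2+2\gamma h(w_n)\big\}\le2\Delta g_n\big(d\,\Delta g_n-\|w_n^{(l)}\|_1\big)\le0.$$

Summing from $n$ to $m-1$ gives

$$r(w_n)^2\ge\rho_m^2\,r(\hat\theta)^2-4\gamma\sup|h|.$$

For large $m$ this exceeds $r_0^2$. So Step 1 can be repeated down to $n=0$, where $v_0=w_0$ because $g_0=0$.

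**Step 3: conclusion.** The states satisfying (6) with $\eta=1/2$ form a neighborhood of the chosen $v_m$. By continuity, the same $m$ samples carry an open set of initializers into this neighborhood. That event has positive probability, and part (b) applies on it. ∎

### B.6 Proof of Theorem 3.6

When $\Sigma=\kappa H$, both $K$ and $K'=\frac\kappa2P$ solve $AK'+K'A=P\Sigma P$. By (A.2),

$$Qb=\tfrac12Q\,D^2G[\tfrac\kappa2P]=\tfrac\kappa4Q\nabla T.$$

Since $\chi=\kappa T$ on $M$, substitution into (4) proves (7).

**(a)** Because $G=0$ on $M$, the matrix $H$ vanishes on $T_\theta M$. Hence $HP$ vanishes on $\ker A$, and $PH$ has the same range as $A$. It follows that $Q^\top=I-A^+H$ maps $\mathbb R^d$ onto $\ker(PH)$. This space contains $\ker H$ and has dimension $d-\operatorname{rank}A$, which proves the last sentence of (a).

For $\omega\in\mathbb R^d$, the vector $Q^\top\omega$ agrees with $\omega$ outside $S$. By (7), the one-sided derivative of $\log R_S$ at $\theta$ along $Q^\top\omega$ is

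$$\frac2{\|\theta\|_1}\Big\{\sum_{j\notin S}|\omega_j|-z(\theta)^\top\omega\Big\}.$$

This is nonnegative for every $\omega$ exactly when $Pz(\theta)=0$ and $\|z(\theta)\|_\infty\le1$.

**(b)** Since $PQ$ is the orthogonal projection onto the tangent space, (5) is the gradient flow on $M$ of $\Psi=\|\cdot\|_1+\frac\kappa4T$. So $\theta$ is stable exactly when $\hat\theta$ is a nondegenerate local minimum of $\Psi|_M$.

For a unit vector $y\in M$,

$$\Psi(ty)=t\|y\|_1+\frac{\kappa T(y)}{4t^2}.$$

This has positive second derivative in $t$. It is minimized at $t^3=\kappa T(y)/(2\|y\|_1)$, which for $y=\theta$ gives the point $\hat\theta$. The minimum value is $\frac32\{\kappa R_S(y)/2\}^{1/3}$.

Critical points of $\Psi|_M$ correspond to critical points of this partial minimum. At such a point, the Hessian of the partial minimum is the Schur complement of $\partial_t^2\Psi>0$ in the Hessian of $\Psi$. One is positive definite exactly when the other is. Since $s\mapsto s^{1/3}$ is smooth with positive derivative for $s>0$, part (b) follows. ∎
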